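# Optimal patterns for change point detection

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A change point is a moment at which a sequence of observations switches from one distribution to another. A common way to look for it is to slide a window of size $2h$ along the data and compare its halves by the Likelihood Ratio Test (LRT). This produces a scalar curve $T_h(t)$, and an abrupt change leaves a triangular bump in $\sqrt{2T_h}$. Buzun and Avanesov (2017) proposed to convolve the curve with a *pattern* $P$ before thresholding:

$$\mathrm{TP}_h(\tau)=\sum_t P(t-\tau)\sqrt{2T_h(t)}.\tag{TP}$$

They take for $P$ the shape of the bump, centred to have zero sum. The present paper asks **which pattern detects the smallest change, and how small that change is.**

Without a pattern, (TP) is the filtered derivative or MOSUM statistic (Basseville and Nikiforov, 1993; Eichinger and Kirch, 2018). Papers Li et al. (2022) and Wu (2026) study its Euclidean version in high dimension. Minimax detection from the raw data is treated by Enikeeva and Harchaoui (2019), Liu et al. (2021), Pilliat et al. (2023) and Verzelen et al. (2023).

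Less is known about patterns. Let $p$ be the dimension, $e^{-x}$ the false alarm probability and $\Delta$ the height of the bump. Theorem 2 of Buzun and Avanesov gives, for their triangle, a sufficient height of order $p^{1/4}(x+\log 2h)^{1/4}e^{x/2}$. The work Cheng et al. (2020) derives matched filters for several nonparametric statistics and explicitly makes no optimality claim. The best guarantee we know of is the chi-square rate $(px)^{1/4}+x^{1/2}$ (see Baraud, 2002), which needs no pattern at all. We know of no earlier optimality result for patterns.

For a change in a Gaussian mean we show that the answer is

$$\Delta\asymp (px)^{1/4}+p^{1/6}x^{1/3},$$

and we find the exact constant in both extreme regimes. In a scan of $n$ observations in fixed dimension, the required height falls from order $(\log n)^{1/2}$ to $(\log n)^{1/3}$. The pattern that achieves this does not resemble the bump. It is a *comb*, with one positive tooth at the origin and negative teeth at $\pm h,\pm2h,\dots$

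The reason is that noise imitating a jump has to return to the true mean, whereas a real jump does not. The negative teeth see the return. Noise can hide it only by returning over about $\Delta/\sqrt p$ windows, which has log-probability of order $-\Delta^3/\sqrt p$. Most of the work is to show that this slow return defeats every pattern, however irregular.

Section 2 describes the comb and Section 3 states the results. Section 4 compares concrete patterns. Proofs of the theorems are in the Appendix.

## 2 Procedure

Let $Y_i=\theta_i+Z_i$, $i\in\mathbb Z$, with independent $Z_i\sim\mathcal N(0,I_p)$. The LRT statistic is

$$\sqrt{2T_h(t)}=\|HY(t)\|,\qquad HY(t)=\frac1{\sqrt{2h}}\Big(\sum_{i=t}^{t+h-1}Y_i-\sum_{i=t-h}^{t-1}Y_i\Big).\tag{T}$$

We test the position $\tau=0$ and write $S(Y)=\mathrm{TP}_h(0)$. Since $H$ kills constants, we may take $\theta=0$ under the null hypothesis. Under a change of size $\Delta$ we take $\theta_i=\pm\Delta(2h)^{-1/2}\mathbf e$, where $\mathbf e$ is a unit vector and the sign is $+$ for $i\ge0$. Then

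$$H\theta(t)=\Delta\Lambda(t)\mathbf e,\qquad \Lambda(t)=(1-|t|/h)_+ .$$

For an integer $K\ge1$, let $\mathcal P_K$ consist of all real patterns supported in $|t|\le(K-1)h$. They use $Kh$ observations on each side, and $K=1$ means no pattern. Let $\mathcal P_\infty$ be the union of these classes.

A test $\{S>z\}$ has level $e^{-x}$ if $\mathbb P(S(Z)>z)\le e^{-x}$. Fix $\beta\in(0,1)$ and define

$$\Delta^*=\inf\{\Delta\ge0:\ \text{some test of level } e^{-x}\text{ with }P\in\mathcal P_K\text{ has power at least }\beta\}.$$

Throughout, $\gamma\sim\mathcal N(0,I_p)$ and $\mu=\mathbb E\|\gamma\|$, so that $\max(p/2,p-1)\le\mu^2\le p$. The $\ell^2$ norm of a scalar sequence is $|\cdot|$.

**The comb.** Take finitely many numbers $y_j\ge0$, $0\le j<K$, and put

$$w_k=\sum_{j\ge|k|}y_j,\qquad P(0)=w_0,\qquad P(kh)=-w_k\ \ (k\ne0),\tag{Comb}$$

with $P=0$ elsewhere. Let $\bar Y_k=h^{-1/2}\sum_{kh\le i<(k+1)h}Y_i$, so that $HY(kh)=(\bar Y_k-\bar Y_{k-1})/\sqrt2$. The triangle inequality and summation by parts give

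$$S(Y)\le\Big\|\sum_kw_kHY(kh)\Big\|=\Big\|\sum_{j\ge0}y_j\frac{\bar Y_j-\bar Y_{-j-1}}{\sqrt2}\Big\|.\tag{Dom}$$

For constant $y_j$, the equality is the classical refinement relation of the linear B-spline. Under the null hypothesis the last vector is $\mathcal N(0,|y|^2I_p)$. By Gaussian concentration, level $e^{-x}$ is guaranteed by the critical value

$$z=|y|\,(\mu+\sqrt{2x}).\tag{Cv}$$

## 3 Main results

**Theorem 1 (Rate).** For all $p,h\ge1$, $1\le K\le\infty$ and $x\ge x_0(\beta)$,

$$\Delta^*\asymp (px)^{1/4}+p^{1/6}x^{1/3}+(x/K)^{1/2},$$

with constants depending only on $\beta$.

The next two theorems give exact constants. Define $\bar\Delta$ by

$$x=\frac12\int_0^K(\bar\Delta-2\mu s)_+^2\,ds=\frac{\bar\Delta^3-(\bar\Delta-2\mu K)_+^3}{12\mu}.\tag{Bd}$$

**Theorem 2 (Low dimension).** For each $\varepsilon\in(0,1)$ there are $c,C>0$ such that the following holds for all $p,h,K$ and $x\ge Cp$.

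1. If $\Delta\ge(1+\varepsilon)\bar\Delta$, the comb with $y_j=(\bar\Delta-2\mu j)_+$ and critical value (Cv) has power at least $1-C(p/x)^{1/3}$.
2. If $\Delta\le(1-\varepsilon)\bar\Delta$, every test of level $e^{-x}$ with $P\in\mathcal P_K$ has power at most $\exp\{-c(x/p)^{1/3}\}$.

In particular $\Delta^*\sim\bar\Delta$ as $x/p\to\infty$. For $K=\infty$ this reads $\Delta^*\sim(12\mu x)^{1/3}$.

The rows $H_t$ of $H$ satisfy $\langle H_s,H_t\rangle=\rho((s-t)/h)$. Here $\rho$ is even, $\rho(u)=1-3u/2$ on $[0,1]$, $\rho(u)=u/2-1$ on $[1,2]$, and $\rho=0$ beyond. Put

$$\sigma^2(P)=\sum_{s,t}P(s)P(t)\rho^2\Big(\frac{s-t}h\Big),\qquad \Gamma(P)=\frac{\langle P,\Lambda^2\rangle^2}{\sigma^2(P)},\qquad\Gamma_{h,K}=\sup_{0\ne P\in\mathcal P_K}\Gamma(P).$$

**Theorem 3 (High dimension).** If $x\to\infty$ and $x/p\to0$, then uniformly in $h$ and $K$

$$\Delta^*\sim(4px/\Gamma_{h,K})^{1/4}.$$

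Moreover $1\le\Gamma_{h,K}\le\Gamma_*$, and $\Gamma_{h,K}\to\Gamma_*$ as $h,K\to\infty$, where

$$\Gamma_*=\frac{16}\pi\int_0^\infty\frac{(\omega-\sin\omega)^2\,d\omega}{\omega^3(6\omega+4\omega\cos\omega-8\sin\omega-\sin2\omega)}.$$

The full procedure scans $n$ observations. It raises an alarm if $\mathrm{TP}_h(\tau)>z$ at some position where the pattern fits.

**Consequence (Scan).** Fix $\alpha,\varepsilon\in(0,1)$, let $p=o(\log n)$, and put $\Delta_n=(12\mu\log n)^{1/3}$.

1. The comb of Theorem 2 with $K=\infty$ and $x=\log(n/\alpha)$ has overall false alarm probability at most $\alpha$. It marks a change of size $\Delta\ge(1+\varepsilon)\Delta_n$ with probability tending to one, provided the $h\Delta_n/\mu$ observations on each side are homogeneous.
2. Let $P\in\mathcal P_K$ with $\log(2Kh)=o((\log n/p)^{1/3})$, and let the overall false alarm probability be at most $\alpha$. Under a single change of size $\Delta\le(1-\varepsilon)\Delta_n$, the probability of any alarm is at most $\alpha+o(1)$.

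**Remark.**

1. If $K=o((x/p)^{1/3})$, then $\bar\Delta\sim\sqrt{2x/K}$. This is the Neyman–Pearson threshold for the $2Kh$ raw observations. So a pattern can stand in for a $K$ times longer window, until $K$ reaches order $(x/p)^{1/3}$. There is no conflict with minimax bounds for changes spaced $h$ apart.
2. Numerically $\Gamma_*\approx1.3$. In high dimension no pattern lowers the threshold by more than about 7%.
3. The lower bounds concern the statistic (TP) with a nonrandom critical value. For $x\asymp p$ we determine the order but not the constant.

## 4 Examples

The comparisons below are analytic and concern large $x$. They use Lemma 1 of the Appendix. It implies that a test of level $e^{-x}$ rejects $Z+f\mathbf e$ with probability at most $e^{-\varepsilon^2x/10}$ whenever $|f|^2/2\le(1-\varepsilon)x$.

| Pattern | Threshold, $x/p\to\infty$ | Threshold$^4/(4px)$, $x/p\to0$ |
|---|---|---|
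| None | $\sqrt{2x}$ | $1$ |
| Centred triangle, $h\to\infty$ | at least $1.25\sqrt x$ | at least $7/5$ |
| $(-\frac12,1,-\frac12)$ at $(-h,0,h)$ | $\sqrt x$ | $1$ |
| Best, $h\to\infty$ | $(12\mu x)^{1/3}$ | $1/\Gamma_*$ |

**Three teeth.** This is the comb with $y=(\frac12,\frac12)$. Here $z=\sqrt x+\mu/\sqrt2$, $S(Y)\ge\Delta-O_{\mathbb P}(\mu)$ and $\Gamma(P)=1$. By Theorem 2 it is optimal in low dimension among patterns supported in $[-h,h]$.

**The triangle.** The pattern of Buzun and Avanesov is $P(t)=\frac12-|t|/h$ on $[-h,h]$. Riemann sums give $\langle P,\Lambda^2\rangle\sim h/6$ and $\sigma^2(P)\sim7h^2/180$. Thus $\Gamma(P)\to5/7$, and the lower bound of Section 5.7 gives the entry $7/5$.

For low dimension, let $\sqrt{2h}f$ equal $-\frac12,-1,1,\frac12$ on the four blocks of $[-2h,2h)$ and zero elsewhere. Then $|f|^2=5/4$ and $Hf(t)=1-5|t|/(4h)$ on $[-h,h]$, so $S(f\mathbf e)\sim33h/200$. Applying Lemma 1 to multiples of $f$ gives $z\ge(33/200-o(1))h\sqrt{8x/5}$. Since $S(Y)=h\{(1+o(1))\Delta/6+O_{\mathbb P}(\mu)\}$, the entry $1.25\sqrt x$ follows.

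**Nonnegative patterns.** These include the matched filters of Cheng et al., and they cannot improve on the order $\sqrt x$. Section 5.4 constructs $g_0$ with $Hg_0=1$ on $[-h,h]$ and $|g_0|^2\le32$. Put $\lambda=\sqrt{x/32}$. For $P\ge0$, averaging over the two signs gives

$$\max_\pm S(Z\pm\lambda g_0\mathbf e)\ge\sum_{|t|>h}P(t)\|HZ(t)\|+\lambda\sum_{|t|\le h}P(t).$$

If $\Delta\le\lambda/2$, Markov's inequality shows that the right side is at least $S(Y)$ with probability at least $1-2\mu/\lambda$. So the power is at most $2\mu/\lambda+2e^{-x/40}$.

**Nonparametric curves.** Inequality (Dom) holds for every seminorm. Replace $Y_i$ by the point mass $\delta_{Y_i}$, and let $\|\cdot\|$ be the supremum of absolute integrals over a countable class of $[0,1]$-valued functions, as in the Kolmogorov–Smirnov statistic. Suppose that samples from both distributions $Q_1,Q_2$ satisfy $\mathbb E\|\sum_{i\le k}(\delta_{Y_i}-Q_j)\|\le\mu_0\sqrt k$ for all $k$. Put $\Delta=\sqrt{h/2}\,\|Q_2-Q_1\|$ and take $y_j=1$ for $j<K$.

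McDiarmid's inequality gives level $e^{-x}$ with $z=\sqrt K(\sqrt2\mu_0+\sqrt{x/2})$. Under the change, $S\ge K\Delta-W$ with $W\ge0$ and $\mathbb EW\le\sqrt2\mu_0K^2$. With $K=\lceil(x/\mu_0^2)^{1/3}\rceil$, the power is at least $\beta$ once $\Delta\ge C_\beta\{\mu_0+(\mu_0x)^{1/3}\}$. So the cube root upper bound does not need Gaussian data.

## 5 Appendix

Constants never depend on $p,h,K,x$ or $P$. We use the Gaussian concentration, Poincaré and Hoeffding inequalities (Boucheron et al., 2013) and Hermite expansions (Janson, 1997).

### 5.1 Norms of curves and patterns

Write $\nabla\eta(t)=\eta(t+1)-\eta(t)$ and define

$$|\eta|_+^2=h^{-1}|\eta|^2+h|\nabla\eta|^2,\qquad |P|_-=\sup\{\langle P,\eta\rangle:|\eta|_+\le1\}.$$

Since $\eta(t)^2\le2|\eta||\nabla\eta|$,

$$\sup_t|\eta(t)|\le|\eta|_+,\qquad|\eta\zeta|_+\le2|\eta|_+|\zeta|_+ .\tag{Alg}$$

We have $\nabla Hf(t)=(2h)^{-1/2}(f_{t+h}-2f_t+f_{t-h})$, so Young's inequality gives

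$$|Hf|_+^2\le10|f|^2.\tag{H}$$

For a finitely supported matrix $B$ put $d_B(t)=H_t^\top BH_t$. The rows $H_t$ are unit vectors, so $|d_B(t)|\le|BH_t|$ and $|\nabla d_B(t)|\le|B\nabla H_t|+|B^\top\nabla H_t|$. Applying (H) to the rows and columns of $B$ yields

$$|d_B|_+\le C\|B\|_F.\tag{dB}$$

Matrices act on the time index. Thus $\mathbb E\|H(I+B)Z(t)\|=\mu(1+2d_B(t)+d_{BB^\top}(t))^{1/2}$. If $\|B\|_F$ is below an absolute constant, the power series of the square root and (Alg) give

$$\big|\,\mathbb E\|H(I+B)Z(\cdot)\|-\mu-\mu d_B\,\big|_+\le C\mu\|B\|_F^2.\tag{Lin}$$

### 5.2 Change of measure

Fix $a\in(0,1)$. Call $\widetilde Y=f\mathbf e+MZ$ a *modification* if $f$ and $M-I$ are finitely supported and $\Sigma=MM^\top$ satisfies $aI\preceq\Sigma\preceq\frac54I$. Its *cost* is

$$\mathcal E=\tfrac12|f|^2+\tfrac p4\|\Sigma-I\|_F^2\,(1+C_a\|\Sigma-I\|_{\rm op}),$$

where $C_a$ is a large enough constant. The next lemma is the usual Rényi divergence argument.

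**Lemma 1.** The density $\mathcal L$ of the law of $\widetilde Y$ with respect to the law of $Z$ satisfies

$$\log\mathbb E\mathcal L(Z)^{1+\kappa}\le\frac{\kappa(1+\kappa)}{1-\kappa/4}\,\mathcal E,\qquad0<\kappa\le2.$$

If $\mathcal E\le(1-\varepsilon)x$ and the test has level $e^{-x}$, then $\mathbb P(S(\widetilde Y)>z)\le e^{-\varepsilon^2x/10}$.

*Proof.* Let $u_i\in[a-1,\frac14]$ be the eigenvalues of $\Sigma-I$. Gaussian integration shows that the left side equals

$$\frac{\kappa(1+\kappa)}2f^\top(I-\kappa(\Sigma-I))^{-1}f-\frac p2\sum_i\{\kappa\log(1+u_i)+\log(1-\kappa u_i)\}.$$

Now apply $u-\log(1+u)\le\frac12u^2(1+\frac12C_a|u|)$ to $u=u_i$ and $u=-\kappa u_i$.

By Hölder's inequality, $\mathbb P(S(\widetilde Y)>z)^{1+\kappa}\le e^{-\kappa x}\,\mathbb E\mathcal L^{1+\kappa}$. For $\kappa=\varepsilon/4$ the right side is at most $e^{-\kappa\varepsilon x/2}$. ∎

### 5.3 TP fluctuations

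**Lemma 2.** Let $M$ be as in Section 5.2 with $\|\Sigma-I\|_F\le R$, and let $X=\sum_tP(t)\|g(t)\mathbf e+HMZ(t)\|$. Assume one of the following:

- $g=Hf$ with $f$ finitely supported and $|f|\le R\sqrt p$;
- $p\ge3$ and $|g|_+\le R\sqrt p$.

Then $\|X-\mathbb EX\|_{L^{4/3}}\le C(a,R)|P|_-$.

*Proof.* Call a sequence $(v_t)$ in a Hilbert space *Bessel* if $|\sum F(t)v_t|^2\le C|F|^2$ for all $F$. Expanding in a basis shows that then

$$\Big|\sum_tc_t\otimes v_t\Big|^2\le C\sum_t|c_t|^2\tag{Bs}$$

for vectors $c_t$ in any Hilbert space.

Let $\eta$ be the Riesz representer of $P$ for $|\cdot|_+$. It decays exponentially. With $F_0=h^{-1/2}\eta$ and $F_1=h^{1/2}\nabla\eta$, every bounded sequence $V_t$ satisfies

$$\sum PV=h^{-1/2}\sum F_0V+h^{1/2}\sum F_1\nabla V,\qquad|F_0|^2+|F_1|^2=|P|_-^2.\tag{Rz}$$

*Case $p\le2$.* First let $g=0$ and $M=I$. The covariance function of $\|HZ(t)\|$ is

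$$r(t)=\sum_{k\ge2\text{ even}}b_k\,\rho(t/h)^k,\qquad b_k\ge0,\quad\sum kb_k=1.$$

Each $\rho^k$ here is supported in $[-2,2]$, is $(3k/2)$-Lipschitz, and is convex between consecutive integers. Hence $\sum_t|r(t)|\le4h$ and $\sum_t|\nabla^2r(t)|\le C/h$. For $V_t=\|HZ(t)\|-\mu$, both $h^{-1/2}V_t$ and $h^{1/2}\nabla V_t$ are therefore Bessel in $L^2$. By (Rz), $\operatorname{Var}S(Z)\le C|P|_-^2$.

For general $f$ and $M$, Lemma 1 gives $\mathbb E\mathcal L^3\le C$. By Hölder's inequality,

$$\mathbb E|X-\mathbb ES(Z)|^{4/3}\le(\mathbb E\mathcal L^3)^{1/3}(\operatorname{Var}S(Z))^{2/3},$$

and the claim follows.

*Case $p\ge3$.* By (H), both hypotheses give $|g|_+\le C\sqrt p$. Put $s_t=|M^\top H_t|$ and $u_t=M^\top H_t/s_t$. Since $s_t^2=1+d_{\Sigma-I}(t)\in[a,\frac54]$, (dB) gives $h|\nabla s|^2+h|\nabla(1/s)|^2\le C$.

By (H) and duality, $h^{-1/2}H_t$ and $h^{1/2}\nabla H_t$ are Bessel. The same holds for $h^{-1/2}u_t$ and $h^{1/2}\nabla u_t$, because

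$$\nabla u_t=M^\top\nabla H_t/s_{t+1}+\nabla(1/s)(t)\,M^\top H_t$$

and a sequence with square summable norms is Bessel.

Let $c_k(t)$ be the normalised Hermite coefficient tensor of order $k$ of $\varphi_t(\gamma)=\|g(t)\mathbf e+s_t\gamma\|$. Then

$$\operatorname{Var}X=\Big|\sum_t P(t)V_t\Big|^2,\qquad V_t=\bigoplus_{k\ge1}c_k(t)\otimes u_t^{\otimes k}.$$

The $k$-th component of $\nabla V_t$ is $c_k(t)\otimes\nabla(u_t^{\otimes k})+\nabla c_k(t)\otimes u_{t+1}^{\otimes k}$. The difference $\nabla(u_t^{\otimes k})$ is a sum of $k$ products, each with one factor $\nabla u_t$ and $k-1$ unit vectors. In (Rz), use Cauchy–Schwarz for the terms with $\nabla c_k$ and (Bs) for all others. This gives

$$\operatorname{Var}X\le C|P|_-^2\Big\{\sup_t\sum_kk^2|c_k(t)|^2+h\sum_t\operatorname{Var}(\varphi_{t+1}-\varphi_t)\Big\}.$$

It remains to bound the braces. For $\varphi=\|g\mathbf e+s\gamma\|$ we have $\mathbb E\varphi^{-2}\le s^{-2}/(p-2)$. With primes denoting derivatives in $\gamma$,

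$$\sum_kk^2|c_k|^2=\mathbb E\|\varphi'\|^2+\mathbb E\|\varphi''\|_F^2=s^2+s^4(p-1)\mathbb E\varphi^{-2}\le3s^2 .$$

The Poincaré inequality gives $\operatorname{Var}\varphi\le s^2$ and $\operatorname{Var}\partial_g\varphi\le s^2\mathbb E\varphi^{-2}\le3/p$. From $s\partial_s\varphi=\varphi-g\partial_g\varphi$ and $|g|\le C\sqrt p$ we get $\operatorname{Var}\partial_s\varphi\le C$. So the second term in braces is at most $Ch(|\nabla g|^2/p+|\nabla s|^2)\le C$. ∎

### 5.4 Local covariance perturbations

**Lemma 3.** Let $\eta$ be supported in an integer interval $J$ of length at least $20h$. There is a matrix $B$ with $d_B=\eta$ and $\|B\|_F\le C|\eta|_+$ such that:

- the rows of $HB$ vanish outside $J$;
- the nonzero entries of $B$ have both indices within $3h$ of $J$.

*Proof.* Put $\eta_k=\eta\,\Lambda(\cdot-kh)$. Then $\sum\eta_k=\eta$ and $\sum|\eta_k|_+^2\le C|\eta|_+^2$.

Let $g_k(i)=\sqrt2h^{-3/2}(i-kh)$ for $-2h\le i-kh<2h$, and zero otherwise. Then $|g_k|^2\le32$. Also $Hg_k(t)=1$ for $|t-kh|\le h$, and $Hg_k(t)=0$ for $|t-kh|\ge3h$.

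Next define

$$f_k=\sqrt{2h}\,\nabla\sum_{j=1}^7\min(j,8-j)\,\eta_k(\cdot\mp jh),$$

with the shifts directed towards the midpoint of $J$. Then $|f_k|\le C|\eta_k|_+$ and

$$Hf_k=\eta_k-2\eta_k(\cdot\mp4h)+\eta_k(\cdot\mp8h).$$

This function is supported in $J$, and $Hf_k\cdot Hg_k=\eta_k$. Take $B=\sum_kf_kg_k^\top$. Each index lies in the support of at most four $g_k$, which gives the norm bound. ∎

The matrix $A=\sum_tP(t)H_tH_t^\top$ satisfies $\|A\|_F=\sigma(P)$ and $\langle P,d_B\rangle=\operatorname{tr}(AB)$. So Lemma 3 implies

$$|P|_-\le C\sigma(P).\tag{Sg}$$

### 5.5 Two operations in a cell

Fix $\varepsilon\in(0,1)$ and integers $\ell\ge20$, $m\ge1$. Put $a=\varepsilon^2/2$ and $L=\ell+m+10$. A *cell* is an interval of $Lh$ indices. Its *core* $J$ is obtained by deleting $3h$ indices at each end. Its *weight* is

$$\nu=\max\{\langle P,\eta\rangle:\ \operatorname{supp}\eta\subset J,\ |\eta|_+\le1\}.$$

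An *operation* replaces $Z$ by $r\mathbf e+MZ$, subject to three conditions:

- $r$ is constant on each side of the cell, and $M-I$ is supported in the cell;
- $aI\preceq MM^\top\preceq\frac54I$;
- $Hr$ and the rows of $H(M-I)$ vanish outside $J$.

Its *gain* $D=S(r\mathbf e+MZ)-S(Z)$ depends only on the noise in the cell.

**Lemma 4.** For every $P$ and $0\le q\le(1-\varepsilon)\mu$ there are two operations.

- A *push* has $r=0$ and $\mathbb ED\ge c_0\mu\nu$, where $c_0>0$ is absolute.
- A *descent* has $r$ nonincreasing with total fall $q\ell\sqrt{2/h}$, and $\mathbb ED\ge-C_\varepsilon\mu\nu/\sqrt m$, where $C_\varepsilon$ depends only on $\varepsilon$.

Both satisfy $\|MM^\top-I\|_F\le C$ and $\|D\|_{L^{4/3}}\le C\mu\nu$ with $C=C(\varepsilon,L)$.

*Proof. Push.* Apply Lemma 3 to a maximiser $\eta$ in the definition of $\nu$, and take $M=I+\lambda B$. The remainder in (Lin) is supported in $J$, so $|\mathbb ED-\lambda\mu\nu|\le C\lambda^2\mu\nu$. Choose $\lambda$ to be a small absolute constant.

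*Descent.* We add a ramp and shrink the noise, so that the mean of the curve stays equal to $\mu$ along the ramp. Let $h_0=\lceil ah\rceil$ and $\phi_j=h_0^{-1}\mathbb 1_{[j,j+h_0)}$. For $0\le\vartheta\le1-a$ put

$$r_i=-\sqrt2h^{-3/2}q\min(i_+,\ell h),\qquad\Sigma=I-\vartheta\sum_{0\le j<\ell h}\phi_j\phi_j^\top,\qquad M=\Sigma^{1/2}.$$

Young's inequality gives $aI\preceq\Sigma\preceq I$. Also $\|\Sigma-I\|_F\le\operatorname{tr}(I-\Sigma)\le\ell/a$.

Each coordinate of $HMZ(t)$ has variance

$$v(t)=1-\vartheta\sum_{0\le j<\ell h}\psi(t-j),\qquad\psi=(H\phi_0)^2 .$$

The function $\psi$ is supported in $|t|<2h$ and is at most $1/(2h)$, with equality at $2(h-h_0+1)$ points. Hence $\Psi=\sum\psi\ge1-a$. Choose $\vartheta$ so that

$$\mathbb E\|q\mathbf e+\sqrt{1-\vartheta\Psi}\,\gamma\|=\mu .$$

This is possible by continuity. The left side is at least $\mu$ at $\vartheta=0$, and at most $q+\sqrt{2a}\,\mu\le\mu$ at $\vartheta=1-a$.

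The error $\eta(t)=\mathbb E\|H(r\mathbf e+MZ)(t)\|-\mu$ now vanishes unless $|t|<2h$ or $|t-\ell h|<2h$. For every $t$ we have $|\nabla Hr(t)|\le q/h$, $|\nabla v(t)|\le1/(2h)$ and $v(t)\ge a$. Thus $|\nabla\eta(t)|\le C_\varepsilon\mu/h$, and so $|\eta|_+\le C_\varepsilon\mu$ independently of $\ell$.

The construction changes the curve only on $(-2h,\ell h+2h)$. So $m$ translates of it, spaced by $h$, fit in $J$. Their errors have boundedly overlapping supports, and hence their average has $|\cdot|_+$ norm at most $C_\varepsilon\mu/\sqrt m$. One translate therefore satisfies $\mathbb ED\ge-C_\varepsilon\mu\nu/\sqrt m$. It also satisfies $|\mathbb ED|\le C_\varepsilon\mu\nu$.

*Moments.* Let $\eta^*$ be the Riesz representer of $P$ among functions supported in $J$, and put $P'=(h^{-1}+h\nabla^\top\nabla)\eta^*$. Then $P'=P$ on $J$, $|P'|_-=\nu$, and $P'$ is supported within distance one of $J$.

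The gain is unchanged if $P$ is replaced by $P'$. Since $P'$ uses only observations in the cell, we may then set $r$ to zero outside the cell, so that $|r|\le C(L)\sqrt p$. Lemma 2 applied to both terms of $D$ gives $\|D-\mathbb ED\|_{L^{4/3}}\le C\nu$. ∎

### 5.6 Low dimension: proof of Theorem 2

Put $K_0=\bar\Delta/(2\mu)$. For $x\ge p$, equation (Bd) gives

$$K_0\ge(x/p)^{1/3},\qquad x\ge\tfrac12(\bar\Delta-2\mu)^2\ge p(K_0-1)^2.\tag{K}$$

So we may assume that $K_0$ is as large as needed in terms of $\varepsilon$.

**Upper bound.** Comparing the sum $|y|^2$ with the integral (Bd) gives $|y|^2\ge2x$. Also $|y|\le w_0$, so $z\le|y|^2+\mu w_0$.

Since $\Lambda(kh)=0$ for $k\ne0$, we have $S(Y)\ge w_0\Delta-W$, where $W=\sum_kw_k\|HZ(kh)\|$. Further,

$$w_0\Delta-\mathbb EW=\sum_jy_j(\Delta-(2j+1)\mu)=|y|^2+(\Delta-\bar\Delta-\mu)w_0\ge z+(\varepsilon\bar\Delta-2\mu)w_0 .$$

The variables $\|HZ(kh)\|$ are 1-dependent with variance at most one. So $\operatorname{Var}W\le3\sum w_k^2\le6(K_0+1)w_0^2$. By Chebyshev's inequality the change is missed with probability at most

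$$\frac{6(K_0+1)}{4\mu^2(\varepsilon K_0-1)^2}\le\frac C{K_0}.$$

**Lower bound.** We bring the mean back to zero by descents in cells of small weight. Pushes in cells of large weight make up for the resulting loss in $S$.

*Step 1: configurations.* Put $\delta=\varepsilon/20$. Choose $m$ with $C_\varepsilon/\sqrt m\le c_0\delta/4$, and then $\ell\ge(m+10)/\delta$. Set

$$n_0=\lceil K_0/\ell\rceil,\qquad n_1=\lceil\delta n_0\rceil,\qquad N=n_0+2n_1,\qquad q=\frac\Delta{2n_0\ell}\le(1-\varepsilon)\mu .$$

Divide each of $[0,NLh)$ and $[-NLh,0)$ into $N$ cells, and fix the two operations of Lemma 4 in every cell. Add a constant to each ramp so that it vanishes on the side facing the origin.

A *configuration* $\pi$ selects in each cell a push, a descent or nothing, with exactly $n_0$ descents on each side. There are at most $9^N$ configurations. Put

$$Y^\pi=Y+\sum_j\{r_j\mathbf e+(M_j-I)Z\},$$

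where the sum runs over the selected operations. The cores are disjoint and $H\theta$ vanishes on them, so

$$S(Y^\pi)=S(Y)+\sum_jD_j.\tag{Add}$$

*Step 2: each fixed configuration is rarely rejected.* Write $\mathbb EY^\pi=f\mathbf e$. The $n_0$ ramps on one side fall by exactly $\Delta/\sqrt{2h}$, so $f$ vanishes outside the cells.

Let $b=1+3\delta$. For large $K_0$ we have $2n_1+1\le3\delta n_0$ and $n_0L\le bK_0$. At most $2n_1$ cells on a side have no descent. So for $i\ge0$ and $s\in[i/h,(i+1)/h]$,

$$\sqrt{2h}\,|f_i|\le\Delta\Big(1-\frac{s/L-1-2n_1}{n_0}\Big)_+\le b\Delta\Big(1-\frac s{b^2K_0}\Big)_+ .$$

The same bound holds for $f_{-i-1}$. We may set $f$ to zero outside $[-Kh,Kh)$ without changing $S$. Then (Bd) gives

$$\frac{|f|^2}2\le\frac{b^4\Delta^2}2\int_0^K\Big(1-\frac s{K_0}\Big)_+^2ds\le b^4(1-\varepsilon)^2x\le(1-\varepsilon)x .$$

The covariance of $Y^\pi$ is block diagonal over the cells. By Lemma 4 and (K), its contribution to the cost is at most $CpN\le\varepsilon x/2$. Lemma 1 gives

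$$\mathbb P(S(Y^\pi)>z)\le e^{-\varepsilon^2x/40}.\tag{Rej}$$

*Step 3: with high probability some configuration does not decrease $S$.* Consider one side. Call $n_1$ cells of largest weight *heavy* and the other $n_0+n_1$ cells *light*. Let $\nu_*$ be the smallest heavy weight. If $\nu_*=0$, all gains in light cells vanish, and we place the descents in any $n_0$ of them.

Suppose $\nu_*>0$. In a heavy cell let $U_j$ be the push gain divided by $\mu\nu_j$. In a light cell let $V_j$ be the descent gain divided by $\mu\nu_*$. These variables are independent and have bounded moments of order $4/3$. Moreover

$$\mathbb EU_j\ge c_0,\qquad\mathbb EV_j\ge-c_0\delta/4 .$$

Let a prime denote clipping to $[-T,T]$. Choose $T=T(\varepsilon)$ so that clipping changes each mean by at most $c_0\delta/8$ and $\mathbb P(V_j<-T)\le\delta/4$. By Hoeffding's inequality, with probability at least $1-3e^{-cn_0}$,

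$$\sum_jU_j'\ge\frac{c_0n_1}2,\qquad\frac1{n_0+n_1}\sum_jV_j'\ge-\frac{c_0\delta}2,\qquad\#\{j:V_j<-T\}\le n_1 .$$

On this event, push in every heavy cell with $U_j>0$. These pushes gain at least $\mu\nu_*c_0n_1/2$ in total.

Descend in the $n_0$ light cells with the largest $V_j$. In these cells $V_j\ge-T$, so $V_j\ge V_j'$. The average of their $V_j'$ is at least the average over all light cells. So the descents gain at least $-\mu\nu_*c_0\delta n_0/2$ in total. Since $n_1\ge\delta n_0$, the sum of all gains is nonnegative.

*Step 4: conclusion.* Apply Step 3 to both sides. By (Add), outside an event of probability $6e^{-cn_0}$ we have $S(Y)\le\max_\pi S(Y^\pi)$. A union bound, (Rej) and (K) give

$$\mathbb P(S(Y)>z)\le6e^{-cn_0}+9^Ne^{-\varepsilon^2x/40}\le e^{-c'K_0}.\qquad∎$$

### 5.7 High dimension: proof of Theorem 3

The mean of the noncentral chi distribution is

$$\mathbb E\|g\mathbf e+\gamma\|=\mu\,{}_1F_1\big(-\tfrac12;\tfrac p2;-\tfrac{g^2}2\big)=\mu\Big\{1+\frac{g^2}{2p}+\sum_{k\ge2}\alpha_k\Big(\frac{g^2}p\Big)^k\Big\},\qquad|\alpha_k|\le1 .$$

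Normalise $\sigma(P)=1$, so that $|P|_-\le C$ by (Sg). Write $S_0=\mathbb ES(Z)$. If $\Delta^4=O(px)$, then (Alg) and Lemma 2 give, uniformly in $P$,

$$S(Y)=S_0+\frac{\Delta^2}{2\sqrt p}\langle P,\Lambda^2\rangle+o_{\mathbb P}(\sqrt x).\tag{Alt}$$

**Lower bound.** Take $A$ from Section 5.4, $\lambda=\sqrt{(1-\varepsilon)x/p}$ and $\widetilde Y=(I+\lambda A)Z$. The cost is $(1-\varepsilon+o(1))x$, so $\mathbb P(S(\widetilde Y)>z)\to0$ by Lemma 1. Since $\langle P,d_A\rangle=1$, (Lin) and Lemma 2 give

$$S(\widetilde Y)=S_0+\sqrt{(1-\varepsilon)x}+o_{\mathbb P}(\sqrt x).$$

Hence $z\ge S_0+\sqrt{(1-\varepsilon)x}-o(\sqrt x)$. By (Alt), the power tends to zero whenever $\Delta^4=O(px)$ and $\Delta^4\Gamma(P)\le(1-2\varepsilon)4px$.

**The constant.** View a pattern as a signed measure with atoms at the points $t/h$. The formula for $\Gamma$ then makes sense for every nonzero finitely supported measure on $\mathbb R$. The Fourier transforms of $(1-|u|)_+^2$ and $\rho^2(u)$ are

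$$G_1(\omega)=\frac{4(\omega-\sin\omega)}{\omega^3},\qquad G_2(\omega)=\frac{6\omega+4\omega\cos\omega-8\sin\omega-\sin2\omega}{\omega^3}.$$

Here $G_2=(2\pi)^{-1}\hat\rho*\hat\rho$ is positive, and it has order $\omega^{-2}$ at infinity. By Cauchy–Schwarz, $\Gamma(P)\le(2\pi)^{-1}\int G_1^2/G_2=\Gamma_*$. This bound is the supremum, because trigonometric polynomials are dense in $L^2(G_2\,d\omega)$. A single atom at zero gives $\Gamma=1$.

It suffices to continue along subsequences on which each of $h,K$ is constant or tends to infinity. Let $\Gamma'$ be the supremum of $\Gamma$ over measures obeying the constraints that survive in the limit: the grid if $h$ is constant, and the support bound if $K$ is constant. Then $\Gamma_{h,K}\le\Gamma'$.

Fix one measure that nearly attains $\Gamma'$ and round its atoms to the grid. By continuity, $\Gamma_{h,K}\to\Gamma'$. We also obtain patterns with

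$$\sigma(P)=1,\qquad\langle P,\Lambda^2\rangle\ge(1-\varepsilon)\Gamma_{h,K}^{1/2},$$

for which the number of atoms and $\sum|P(t)|$ stay bounded.

**Upper bound.** Use these patterns and the identity

$$\|u\|=\sqrt p+\frac{\|u\|^2-p}{2\sqrt p}-\frac{(\|u\|-\sqrt p)^2}{2\sqrt p},\qquad u=HZ(t).$$

For a symmetric matrix $G$ and a standard Gaussian vector $\xi$,

$$\mathbb P\big(|\xi^\top G\xi-\operatorname{tr}G|>2\|G\|_F\sqrt s+2\|G\|_{\rm op}s\big)\le2e^{-s}.$$

This is the inequality of Laurent and Massart (2000), in the form given in the appendix of Buzun and Avanesov (2017). Apply it with $G=A\otimes I_p$ and $s=x+2$. Outside probability $e^{-x}/2$, the middle terms contribute at most $(1+o(1))\sqrt x$ to $S(Z)$.

By Gaussian concentration, outside probability $e^{-x}/2$ the last terms contribute $O(x/\sqrt p)=o(\sqrt x)$. Also $\sqrt p\sum P(t)=S_0+O(1)$. So a critical value $z=S_0+(1+o(1))\sqrt x$ has level $e^{-x}$.

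By (Alt), the power tends to one at $\Delta^2=(1-\varepsilon)^{-2}(4px/\Gamma_{h,K})^{1/2}$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### 5.8 The rate and the scan

*Proof of Theorem 1.* By (Bd), $x\asymp\bar\Delta^2\min(K,K_0)$. That is, $\bar\Delta\asymp(\mu x)^{1/3}+(x/K)^{1/2}$. So Theorem 2 proves the claim for $x\ge C_1p$, and Theorem 3 proves it for $x_1\le x\le c_1p$. The constants $c_1\le1\le C_1$ and $x_1$ depend only on $\beta$.

Take $x_0=C_1x_1/c_1$. In the remaining range $c_1p\le x\le C_1p$ we then have $c_1p\ge x_1$. The quantity $\Delta^*$ is nondecreasing in $x$ and has order $\sqrt p$ at both ends of this range. This is the claimed order there. ∎

*Proof of the Consequence.* Part 1 follows from Theorem 2 and a union bound over positions. The comb uses $\lceil K_0\rceil h$ observations on each side, which is at most $h\Delta_n/\mu$ for large $n$.

For part 2, note that $\lfloor n/(2Kh)\rfloor$ positions use disjoint observations. So the level at one position is at most

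$$\frac{-\log(1-\alpha)}{\lfloor n/(2Kh)\rfloor}=e^{-x},\qquad x\sim\log n .$$

The statistics at positions whose data do not straddle the change have their null joint law. They raise an alarm with probability at most $\alpha$.

There are at most $2Kh$ other positions. Each is a test of level $e^{-x}$ with a shifted pattern in $\mathcal P_\infty$. By Theorem 2, together they raise an alarm with probability at most $2Kh\exp\{-c(x/p)^{1/3}\}\to0$. ∎
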